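# Testing permutation invariance with sorting: a short proof of bootstrap validity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Permutation invariance of a $d$-variate distribution can be tested by comparing the empirical CDF at each point with its value at the sorted point. The main theorem on this test states that the Gaussian multiplier bootstrap has polynomially small level error when $d=o(n^{1/7})$. Its proof rests on a high-dimensional central limit theorem and its bootstrap counterpart. We give a short proof that cites no limit theorem, coupling or anti-concentration inequality. After a rescaling, two integration by parts arguments with one smooth maximum suffice. The original statement omits a nondegeneracy condition that its proof uses, and it is false without one. We prove it under that same condition, and the proof allows $d$ to grow almost as fast as $n^{1/6}$.

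## 1 Introduction

Many statistical and machine learning methods treat the coordinates of an observation as interchangeable, so it is useful to check this symmetry from data. The manuscript *Permutation invariant functions: statistical tests, density estimation, and computationally efficient embedding*, cited below as [PIF], proposes a test based on sorting; see also Chaimanowong & Zhu (2025). Our numbering and comments refer to the manuscript. Its main result, Theorem 2.2, bounds the level error by $Cn^{-c}$, uniformly over all levels, when the CDF is continuous and $d=o(n^{1/7})$.

On a fine grid, the statistic is a maximum of $e^L$ sums, where $L$ is of order $d\log n$. Two difficulties arise. Some of the sums have arbitrarily small variance. Also, the usual error bounds are powers of $L^7/n$, which need not tend to zero when $d=o(n^{1/7})$.

In this paper, we remove both difficulties by dividing each sum by its standard deviation, with a floor on the divisor. Crude estimates then give a power of $L^6/n$, and they are short enough to prove in full. Beyond elementary inequalities, we use only three textbook facts:

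- For $G\sim\mathcal N(0,\Sigma)$ and a smooth bounded vector field $u$ with bounded derivative, $\mathbb E[G\cdot u(G)]=\mathbb E\langle\Sigma,\nabla u(G)\rangle$.
- If $G_1,\dots,G_N$ are centered Gaussians with variances at most $\beta^2$, then $\mathbb P[G_j>\beta a]\le e^{-a^2/2}$ for $a>0$, and $\mathbb E\max_j|G_j|\le\beta\sqrt{2\log 2N}$.
- The trapezoidal rule for $\int_0^1 f$ has error at most $\sup|f''|/12$.

**Notation.** Brackets $[\cdot]$ denote indicators. Vectors are compared coordinatewise, and a scalar used as a vector has all coordinates equal. We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices, and $\partial_z$ for the derivative in direction $z$. The constant $C$ is universal and may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 2 Validating the test with rescaling

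Let $t_1,\dots,t_n$, with $n\ge2$, be i.i.d. with CDF $F$ on $[0,1]^d$. Both $d$ and $F$ may depend on $n$. The null hypothesis $H_0$ says that $F$ is unchanged by permutations of its arguments.

**The test.** Let $\operatorname{sort}t$ be the nondecreasing rearrangement of $t$, and put $f_t(x):=[x\le\operatorname{sort}t]-[x\le t]$. The statistic of [PIF] and its bootstrap version are

$$T:=\sup_{t\in[0,1]^d}\frac1{\sqrt n}\Big|\sum_{i=1}^nf_t(t_i)\Big|,\qquad W:=\sup_{t\in[0,1]^d}\frac1{\sqrt n}\Big|\sum_{i=1}^ne_if_t(t_i)\Big|,$$

where the $e_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the data. Write $\mathbb P_e$ for probability given the data. The test rejects when $T$ exceeds $c_W(\alpha):=\inf\{r:\mathbb P_e[W\le r]\ge1-\alpha\}$. Under $H_0$, every $f_t(t_1)$ is centered. Define the level error and the largest variance by

$$\Delta_n:=\sup_{\alpha\in(0,1)}\big|\mathbb P[T>c_W(\alpha)]-\alpha\big|,\qquad \sigma^2:=\sup_{t\in[0,1]^d}\mathbb E f_t(t_1)^2 .$$

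**Theorem 2.1** *If $F$ is continuous, $H_0$ holds and $\sigma>0$, then*

$$\Delta_n\lesssim\left(\frac{(d\log n)^6}{n\sigma^2}\right)^{1/10}.$$

For $d\le n^{1/7}$ this gives $\Delta_n\lesssim\sigma^{-1/5}n^{-1/71}$, and Theorem 2.2 of [PIF] follows.

**Corollary 2.2** *If, in addition, $d=o(n^{1/7})$ and $\sigma$ is bounded away from zero, then $\Delta_n<n^{-1/72}$ for all large $n$.*

**Remark.** The statement in [PIF] does not mention $\sigma$. Its proof, however, fixes a set $A$ with $c_1:=\frac13\inf_{t\in A}\mathbb Ef_t(t_1)^2>0$ and obtains constants that depend on $c_1$. Since $\sigma^2\ge3c_1$, we assume no more than that proof does. Read literally, with no such condition, the statement is false.

**Proposition 2.3** *(i) Under $H_0$, $\sigma=0$ if and only if all coordinates of $t_1$ are almost surely equal, and in that case $\Delta_n=1$. This includes the continuous CDF $F(t)=\min_a t^a$.*

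*(ii) For every $n\ge2$, some permutation invariant density on $[0,1]^2$ has $\Delta_n\ge1/4$.*

Thus, for a fixed continuous $F$, Corollary 2.2 covers every case in which the conclusion is true. Part (ii) shows that assuming a density does not give a bound uniform in $F$.

**Sketch of the proof.** Consider a sum $\sum_if_t(t_i)$ with standard deviation $v_j$. Its summands lie in $\{-1,0,1\}$, so their fourth moments equal their second moments. After rescaling, Lemma 3.1 below therefore replaces the sum by a Gaussian at the price of moving its threshold by about $(v_j^2L^3)^{1/4}$. By Lemma 3.2, such moves are harmless if they are much smaller than $v_j/\sqrt L$, that is, if $v_j^2\gg L^5$. Gaussian coordinates with $v_j^2\ll n\sigma^2/L$ are too small to affect the maximum. Hence $n\sigma^2\gg L^6$ suffices.

Theorem 2.1 is proved in Section A.1 and Proposition 2.3 in Section A.4.

**Related work.** The proof in [PIF] uses a quantile grid and a collision estimate, and we retain both ideas. It then invokes Corollary 3.1 of Chernozhukov et al. (2013), which combines a Gaussian approximation theorem, a Gaussian comparison theorem and an anti-concentration inequality. To meet the variance lower bound there, it evaluates the two halves of the sample at different points, which changes the statistic. Its display (10) also needs $(d\log n)^7/n$ to be polynomially small, which $d=o(n^{1/7})$ does not ensure. Neither step is needed here.

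The closest general result is that of Vijaykumar (2026), who also needs only the largest variance to be bounded below. He combines a density bound for Gaussian maxima with the randomized Lindeberg coupling of Koike (2021). The resulting error is a power of $L^7/n$, so it does not cover the whole range above. Treating small and large variances separately, as in our Step 3, appears there and in Lopes et al. (2020). Vijaykumar also uses the largest variance to control small thresholds.

For standardized coordinates, much sharper rates are proved by Chernozhukov et al. (2022; 2026), Lopes & Masini (2026) and He & Cheng (2026). They use iterated Lindeberg replacement, recursive boundary estimates or entropy corrections. The rescaling lets us avoid all of these. We do not claim that our exponents are sharp.

## 3 Comparing probabilities with integration by parts

In both lemmas, $L\ge\max(1,\log N)$, and covariance matrices may be singular.

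**Lemma 3.1** *Let $x_1,\dots,x_n$ be i.i.d. centered vectors in $[-1,1]^N$ with $n\mathbb Ex_{1j}^4\le L$ for all $j$. Let $G\sim\mathcal N(0,\Sigma)$, where $\Sigma:=n\mathbb Ex_1x_1^\top$. For all $b\in\mathbb R^N$ and $w>0$,*

$$\mathbb P[G\le b-w]-\frac{CL}w\ \le\ \mathbb P\Big[\sum_ix_i\le b\Big]\ \le\ \mathbb P[G\le b+w]+\frac{CL}w .$$

*With probability at least $1-e^{-L}$, the same bounds hold for $\mathbb P_e[\sum_ie_ix_i\le b]$, simultaneously for all $b$ and $w$.*

**Lemma 3.2** *Let $G$ be a centered Gaussian vector in $\mathbb R^N$ whose coordinates all have variance $\beta^2>0$. For all $b\in\mathbb R^N$ and $w\ge L$,*

$$\mathbb P\big[\,|\max_j(G_j-b_j)|\le w\big]\lesssim w\sqrt L/\beta .$$

The lemmas are proved in Sections A.2 and A.3.

**Related work.** The methods behind these lemmas are not new. Interpolation with a smooth maximum is used by Chatterjee (2005) and Chernozhukov et al. (2013). Cancelling the third order term by exchanging a summand with a copy is the symmetry argument of Fang & Koike (2021). Chernozhukov et al. (2026) use its trapezoidal form in proving their Theorem 2(ii), and Lemma 3.1 is a bounded version of that kind of comparison. Lemma 3.2 is a weak form of the inequality of Nazarov (2003). Our proof of it was suggested by the interval bound in Lemma 3.1 of He & Cheng (2026), which builds on a resampling idea of Aronow & Lopatto (2026).

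## References

[PIF] Anonymous. Permutation invariant functions: statistical tests, density estimation, and computationally efficient embedding. Manuscript.

P. M. Aronow and P. Lopatto. Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067, 2026.

W. Chaimanowong and Y. Zhu. Permutation invariant functions: statistical testing, density estimation, and metric entropy. *AISTATS*, PMLR 258:2908–2916, 2025.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics*, 41(6), 2013.

V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. *The Annals of Statistics*, 50(5), 2022.

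V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

X. Fang and Y. Koike. High-dimensional central limit theorems by Stein's method. *The Annals of Applied Probability*, 31(4), 2021.

H. He and G. Cheng. The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649, 2026.

Y. Koike. Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. *Japanese Journal of Statistics and Data Science*, 4, 2021.

M. E. Lopes, Z. Lin, and H.-G. Müller. Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay and application to functional and multinomial data. *The Annals of Statistics*, 48(2), 2020.

M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

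F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807. Springer, 2003.

S. Vijaykumar. A scale-free density bound for Gaussian maxima. arXiv:2605.29066, 2026.

## A Appendix

### A.1 Proof of Theorem 2.1

**Proof:** Put

$$L:=7d\log n,\qquad v:=\sigma\sqrt n,\qquad \varepsilon:=(L^6/v^2)^{1/10}.$$

We must show $\Delta_n\lesssim\varepsilon$, so we may assume $\varepsilon\le1$. Then $L^6\le v^2\le n$. In particular, $d\le n$, $v^2\ge2$ and $e^{-L}\le1/n\le\varepsilon$.

*Step 1: the grid.* Under $H_0$, all coordinates of $t_1$ have the same continuous CDF. Let $m:=n^5$, and choose $0=z_0<\dots<z_m=1$ so that each cell $(z_{k-1},z_k]$ has marginal probability at most $1/m$. Say that a *collision* occurs if some cell contains coordinates of two different observations. This has probability at most $(nd)^2/m\le1/n$.

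Let $\xi_i\in\{-1,0,1\}^N$ list the values $\pm f_t(t_i)$, with both signs, for $t\in\{z_0,\dots,z_m\}^d$. These vectors are i.i.d. and centered, and $N=2(m+1)^d\le e^L$.

Round each coordinate of $t\in[0,1]^d$ up to the grid to obtain $t^+$. Rounding commutes with sorting. Hence $f_t(x)=f_{t^+}(x)$ unless a coordinate of $x$ shares a cell with a coordinate of $t$. Without a collision, this exception affects at most $d$ observations, so

$$0\le\sqrt n\,T-\max_j\sum_i\xi_{ij}\le2d,\qquad 0\le\sqrt n\,W-\max_j\sum_ie_i\xi_{ij}\le2d\max_i|e_i|. \tag{1}$$

The first upper bound is at most $L$. So is the second, unless $\max_i|e_i|>3\log n$, which has probability at most $2ne^{-4.5\log^2n}\le1/n$.

Let $Z\sim\mathcal N(0,n\mathbb E\xi_1\xi_1^\top)$, and let $v_j\le v$ be the standard deviation of $Z_j$. For every $t$, we have $\mathbb P[f_t(t_1)\ne f_{t^+}(t_1)]\le d^2/m\le1/n$. Therefore $\max_jv_j^2\ge v^2-1\ge v^2/2$.

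*Step 2: rescaling.* Put

$$\delta:=\frac{\varepsilon}{\sqrt L},\qquad w:=\frac L\varepsilon,\qquad\beta:=\frac w\delta,\qquad s_j:=\max(v_j,\delta v),\qquad x_{ij}:=\frac{\beta\,\xi_{ij}}{s_j}.$$

The definition of $\varepsilon$ says exactly that $\beta^4=L(\delta v)^2$. As $\beta^2\ge L$, it follows that $\beta\le\delta v\le s_j$. Thus $|x_{ij}|\le1$ and $\delta s_j\ge w\ge L$. Since $\xi_{1j}^4=\xi_{1j}^2$,

$$n\mathbb Ex_{1j}^4=\frac{\beta^4v_j^2}{s_j^4}\le\frac{\beta^4}{(\delta v)^2}=L .$$

So Lemma 3.1 applies with $G_j=\beta Z_j/s_j$ and $L/w=\varepsilon$. A shift of $G$ by $w$ is a shift of $Z$ by $\delta s$, where $s=(s_j)_j$.

Let $r\in\mathbb R$. The event $\sqrt n\,T\le r$ implies $\sum_i\xi_i\le r$. Without a collision, it is implied by $\sum_i\xi_i\le r-\delta s$, by (1). Hence

$$\mathbb P[Z\le r-2\delta s]-C\varepsilon\ \le\ \mathbb P[\sqrt n\,T\le r]\ \le\ \mathbb P[Z\le r+2\delta s]+C\varepsilon . \tag{2}$$

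Let $\Omega$ be the event that there is no collision and the last assertion of Lemma 3.1 holds. Then $\mathbb P[\Omega]\ge1-2/n$. On $\Omega$, the same reasoning gives (2) for $\mathbb P_e[\sqrt n\,W\le r]$ and all $r$.

*Step 3: closing the gap.* The two Gaussian probabilities in (2) differ by the probability of

$$E:=\{Z\le r+2\delta s,\ \text{ and }\ Z_k>r-2\delta s_k\text{ for some }k\}.$$

We claim that $\mathbb P[E]\lesssim\varepsilon$. Note that $\delta s_j\le\varepsilon v$ for every $j$.

Suppose $r\le4\varepsilon v$. Since both signs are listed, $E$ forces $|Z_j|\le6\varepsilon v$ for all $j$. A coordinate with $v_j^2\ge v^2/2$ satisfies this with probability $\lesssim\varepsilon$.

Suppose instead that $r>4\varepsilon v$. There are two possibilities for the index $k$ in $E$.

- If $v_k<\delta v$, then $Z_k>2\varepsilon v=2\sqrt L\,\delta v$. The probability that this happens for some such $k$ is at most $Ne^{-2L}\le\varepsilon$.
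- If $v_k\ge\delta v$, then the maximum of $G_j-\beta r/s_j$ over $\{j:v_j\ge\delta v\}$ lies in $[-2w,2w]$. These $G_j$ have variance $\beta^2$, so by Lemma 3.2 the probability is $\lesssim w\sqrt L/\beta=\varepsilon$.

This proves the claim.

*Step 4: critical values.* Let $K(r):=\mathbb P[Z\le r]$. This is the CDF of $\max_{j:v_j>0}|Z_j|$, so it is continuous. By Steps 2 and 3, the CDF of $\sqrt n\,T$ is uniformly within $\rho:=C\varepsilon$ of $K$. On $\Omega$, so is the conditional CDF of $\sqrt n\,W$.

By continuity of $K$, the CDF of $U:=K(\sqrt n\,T)$ is within $\rho$ of the uniform CDF, and $|K(\sqrt n\,c_W(\alpha))-(1-\alpha)|\le\rho$ on $\Omega$. Consequently, on $\Omega$,

$$U>1-\alpha+\rho\ \Longrightarrow\ T>c_W(\alpha)\ \Longrightarrow\ U\ge1-\alpha-\rho .$$

Taking probabilities gives $\Delta_n\le2\rho+2/n\lesssim\varepsilon$. $\square$

### A.2 Proof of Lemma 3.1

Both lemmas use the smooth maximum $\Phi(y):=\log\sum_je^{y_j-b_j}$. Its gradient $p(y)$ is a probability vector, with $p_j(y)=e^{y_j-b_j-\Phi(y)}$, and

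$$0\le\Phi(y)-\max_j(y_j-b_j)\le L,\qquad\nabla^2\Phi=\operatorname{diag}p-pp^\top,\qquad p_j(y+z)\le e^{2\|z\|}p_j(y). \tag{3}$$

**Proof:** We may assume $w\ge2L$, since otherwise the bounds are trivial. Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Then $h:=g(\Phi/w)$ satisfies $[y\le b]\le h(y)\le[y\le b+w]$. It suffices to prove

$$|\mathbb Eh(V)-\mathbb Eh(G)|\lesssim L/w \tag{4}$$

for $V=\sum_ix_i$, and, conditionally on the data, for $V=\sum_ie_ix_i$. Indeed, (4) gives the upper bound, and replacing $b$ by $b-w$ gives the lower bound.

*Derivatives.* We have

$$\sum_{j,k}\big|(\nabla^2h)_{jk}\big|\lesssim\frac1w,\qquad|\partial_z^4h(y)|\lesssim\frac1w\sum_jp_j(y)z_j^4 . \tag{5}$$

The first bound follows from (3). For the second, note that $u\mapsto\Phi(y+uz)-\Phi(y)$ is the cumulant generating function of $z_J$, where $J$ has law $p(y)$. Thus $\partial_z^k\Phi$ is its $k$th cumulant, and Hölder's inequality gives $|\partial_z^k\Phi|\lesssim(\sum_jp_jz_j^4)^{k/4}$ for $1\le k\le4$. By the chain rule, each term of $\partial_z^4h$ is a product of cumulants of total order four, with a coefficient of size $\lesssim1/w$.

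*Covariances.* Let the $x_i'$ be independent copies of the $x_i$, and put

$$D_i:=x_i-x_i',\qquad\widehat\Sigma:=\sum_ix_ix_i^\top,\qquad\tau:=\frac12\sum_iD_iD_i^\top .$$

For $M\in\{\widehat\Sigma,\tau\}$, each entry of $M-\Sigma$ is a sum of $n$ i.i.d. centered variables $\zeta_i$ with $|\zeta_i|\le3$ and $n\mathbb E\zeta_1^2\le4L$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we get $\mathbb E\exp(\pm\sum_i\zeta_i/3)\le e^L$. Summing over entries and signs gives $\mathbb Ee^{\|M-\Sigma\|/3}\le2N^2e^L\le e^{4L}$. By the inequalities of Jensen and Markov,

$$\mathbb E\|\tau-\Sigma\|\le12L,\qquad\mathbb P\big[\|\widehat\Sigma-\Sigma\|>15L\big]\le e^{-L}. \tag{6}$$

*Interpolation.* Take $G$ independent of everything else, and let $Y:=V\sin\theta+G\cos\theta$. Write $a:=\sin\theta$. Differentiating in $\theta$ and integrating by parts in $G$,

$$\mathbb Eh(V)-\mathbb Eh(G)=\int_0^{\pi/2}\cos\theta\;\mathbb E\big[V\cdot\nabla h(Y)-a\langle\Sigma,\nabla^2h(Y)\rangle\big]\,d\theta . \tag{7}$$

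*The bootstrap sum.* Given the data, $V=\sum_ie_ix_i$ has law $\mathcal N(0,\widehat\Sigma)$. Integration by parts in $V$ replaces $V\cdot\nabla h(Y)$ in (7) by $a\langle\widehat\Sigma,\nabla^2h(Y)\rangle$. By (5), the absolute value of (7) is $\lesssim\|\widehat\Sigma-\Sigma\|/w$. By (6), this proves (4) on an event of probability at least $1-e^{-L}$ that does not depend on $b$ or $w$.

*The original sum.* Let $V=\sum_ix_i$. Fix $i$, and put $\varphi(u):=D_i\cdot\nabla h(Y-uaD_i)$ for $u\in[0,1]$. Exchanging $x_i$ and $x_i'$ preserves the joint law and turns $\varphi(u)$ into $-\varphi(1-u)$. Hence $\mathbb E\varphi(1)=-\mathbb E\varphi(0)$ and $\mathbb E\varphi'(1)=\mathbb E\varphi'(0)$. The trapezoidal rule for $\int_0^1\varphi'$ now gives

$$\Big|\mathbb E\varphi(0)+\tfrac12\mathbb E\varphi'(0)\Big|\ \lesssim\ \mathbb E\sup_u|\varphi'''(u)|\ \lesssim\ \frac1w\sum_j\mathbb E\big[p_j(Y-ax_i)D_{ij}^4\big]\ \lesssim\ \frac L{nw}.$$

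The second inequality uses (5) and (3), since $\|(Y-uaD_i)-(Y-ax_i)\|\le1$. The third holds because $Y-ax_i$ is independent of $D_i$ and $\mathbb ED_{ij}^4\le16L/n$.

As $x_i'$ is centered and independent of $Y$, we have $\mathbb E\varphi(0)=\mathbb E[x_i\cdot\nabla h(Y)]$. Also, $\varphi'(0)=-a\langle D_iD_i^\top,\nabla^2h(Y)\rangle$. Summing over $i$,

$$\big|\mathbb E\big[V\cdot\nabla h(Y)-a\langle\tau,\nabla^2h(Y)\rangle\big]\big|\lesssim L/w .$$

By (5) and (6), replacing $\tau$ by $\Sigma$ costs at most $CL/w$. Substituting into (7) proves (4). $\square$

### A.3 Proof of Lemma 3.2

**Proof:** By (3), the event in question implies $\Phi(G)\in I:=[-w,2w]$. Choose a smooth nondecreasing $\psi:\mathbb R\to[0,Cw]$ with bounded derivative such that $\psi\ge1$ and $\psi'\ge1$ on $I$. Let $\Sigma$ be the covariance of $G$, and evaluate $\Phi$ and $p$ at $G$. Since $p$ is a probability vector, $q:=p^\top\Sigma p$ lies in $[0,\beta^2]$. Integration by parts for the vector field $\psi(\Phi)p$ gives

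$$\mathbb E[\psi(\Phi)\,p\cdot G]=\mathbb E\big[\psi'(\Phi)\,q+\psi(\Phi)(\beta^2-q)\big]\ge\beta^2\,\mathbb P[\Phi\in I].$$

The left side is at most $Cw\,\mathbb E\|G\|\lesssim w\beta\sqrt L$. $\square$

### A.4 Proof of Proposition 2.3

**Proof:** (i) Every $f_t$ vanishes at points whose coordinates are all equal. If $t_1$ is almost surely such a point, then $\sigma=0$ and $T=W=c_W(\alpha)=0$. The test never rejects, so $\Delta_n=1$.

Otherwise, by symmetry, $\mathbb P[t_1^1\le u<t_1^2]>0$ for some $u\in[0,1]$, where superscripts denote coordinates. For $t=(1,u,1,\dots,1)$ we have $f_t(x)=[x^1\le u]-[x^2\le u]$, so $\sigma>0$.

(ii) Take the uniform law on the union of the squares $((k-1)/m,k/m)^2$, $k=1,\dots,m$, with $m=4n^2$. With probability at least $3/4$, the observations lie in distinct squares and off the diagonal. Suppose they do.

If $f_t(x)\ne0$, then $\min(t^1,t^2)$ lies between $x^1$ and $x^2$. So for each $t$, at most one $f_t(t_i)$ is nonzero. Moreover, $|f_t(t_i)|=1$ at $t=(1,\min(t_i^1,t_i^2))$. Hence $\sqrt n\,T=1$ and $\sqrt n\,W=\max_i|e_i|$. The latter has median above $1$, because $\mathbb P[|e_1|\le1]^2<1/2$. Therefore $\mathbb P[T>c_W(1/2)]\le1/4$. $\square$
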